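# STABILITY AND OPTIMALITY OF THE LEAST WEIGHTED SQUARES ESTIMATOR WITH MANY NORMAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

The least weighted squares estimator is studied in regression with $p$ normal regressors and $n$ observations, where $p/n\to\kappa>0$. The weights are bounded and nonincreasing, and they keep a fraction $\overline\alpha\in(\kappa,1)$ of the data. For normal errors we prove a dichotomy governed by an explicit condition on the weights. If the condition holds, changing $o(n)$ observations has no effect in the limit, and we compute the limiting error. If it fails, the estimator is chaotic: with probability bounded away from zero, deleting one clean observation moves it by a distance of the order of its whole error. Least trimmed squares is chaotic for every $\kappa\in(0,\overline\alpha)$ and every bounded error density with finite variance. For normal errors, stable weights exist if and only if $\kappa$ does not exceed an explicit threshold, which is about $1/436$ when half of the data are trimmed. In that range we find the stable weights with the smallest error.

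*Keywords:* robust regression, least weighted squares, least trimmed squares, proportional asymptotics, stability, optimal weights

*AMS Subject Classification:* 62F35, 62J05, 60G15

## 1. INTRODUCTION

We work with the linear model
$$Y_i=X_i^T\beta_0+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $\beta_0\in\mathbb R^p$. Let $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$ be the ordered squares of the residuals $r_i(\beta)=Y_i-X_i^T\beta$. Víšek's *least weighted squares* (LWS) estimator [22] is the minimizer $\hat\beta_n$ of
$$\mathrm{MF}_n(\beta)=\sum_{h=1}^n w\Big(\frac{h-1}{n}\Big)r^2_{(h)}(\beta). \tag{1.2}$$
The weight function $w$ is nonincreasing and vanishes from some point $\overline\alpha<1$ on. The indicator of $[0,\overline\alpha)$ gives *least trimmed squares* (LTS), see [16].

Mašíček [13] asked how $w$ should be chosen once $\overline\alpha$, and with it the breakdown point, is fixed. He derived the influence function and, in the location model, the weights minimizing the asymptotic variance. For normal errors these are the weights of LTS, so the freedom to choose $w$ brings no gain in efficiency. Limit theory for regression with fixed $p$ can be found in [7] and [23]. It is also known that high breakdown estimators can react violently to a small change in a particular data set [12].

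We take up the choice of $w$ when $p/n\to\kappa>0$ and the regressors are normal. Instability then becomes typical for LTS, however small $\kappa$ is. For normal errors we determine exactly which weights avoid it, for which $\kappa$ such weights exist, and which of them is best.

In this regime, convex M-estimators were analysed in [8] and [9], and the optimal convex loss for log-concave errors was found in [3]. The closest work on nonconvex problems is that of Vilucchio et al. [21]. For separable losses they combine Gordon's inequality with message passing and obtain the limit of the minimum under the *replicon condition* of de Almeida and Thouless [1]. Montanari and Saeed [14] locate the local minima of smooth nonconvex risks by the Kac–Rice formula when $n/p$ is large enough. These works give sufficient conditions for regular behaviour.

Our condition is the replicon condition for (1.2), and the main new point is the converse: whenever it fails, the global minimizer is sensitive to single observations. In the Sherrington–Kirkpatrick model, necessity of the condition for the replica symmetric formula is due to Toninelli [20], by an interpolation that we do not use. The word "chaos" is borrowed from the same field, see [6].

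Section 2 introduces the assumptions and a limit form of the normal equations. Section 3 states the dichotomy, and Section 4 its consequence for one observation. Section 5 gives the threshold and the optimal weights. The proofs are in Section 6, and the published results they rely on are in the Appendix.

## 2. NORMAL EQUATIONS

Two assumptions are in force from now on.

**A1:** The function $w:[0,1]\to[0,\infty)$ is nonincreasing, positive on $[0,\overline\alpha)$ and zero on $[\overline\alpha,1]$, where $0<\overline\alpha<1$.

**A2:** The $X_i$ are i.i.d. $N(0,I_p)$, and $p/n\to\kappa\in(0,\overline\alpha)$. The $Z_i$ are i.i.d. and independent of the regressors. Their law does not depend on $n$ and has a bounded density and a finite second moment.

We write $|\cdot|$ for the Euclidean norm. By equivariance, regressors $N(0,\Sigma)$ with $\Sigma$ nonsingular are covered if $|\beta|$ is replaced by $|\Sigma^{1/2}\beta|$.

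As noted in [13], $\mathrm{MF}_n(\beta)$ is the minimum of $\sum_i w_ir_i^2(\beta)$ over all rearrangements $(w_i)$ of the weights. For large $n$, each rearrangement defines a strictly convex problem whose optimal value is a rational function of the data. Two rearrangements that differ in place $i$ give different functions: take $X_i=0$, $Y_i=1$ and all other responses zero. Hence, almost surely, $\hat\beta_n$ and its weights $\hat w_1,\dots,\hat w_n$ are unique, and
$$\sum_{i=1}^n\hat w_i\,r_i(\hat\beta_n)X_i=0. \tag{2.1}$$

Let $Z$ have the law of the errors and let $G\sim N(0,1)$ be independent of $Z$. For $\rho\ge0$ put $S=Z-\rho G$. Denote the density of $S$ by $f_\rho$ and the distribution function of $|S|$ by $F_\rho$. For $c\ge0$ define
$$\eta(x)=\eta_{\rho,c}(x)=\frac{x}{1+c\,w(F_\rho(|x|))},\qquad \psi(x)=\psi_{\rho,c}(x)=x-\eta(x). \tag{2.2}$$
One may think of $\rho$ as the estimation error, of $S$ as the prediction error of an omitted observation, and of $\eta(S)$ as its residual once it is included. The limit form of (2.1) is the system
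$$\int f_\rho\,\mathrm d\psi=\kappa,\qquad \mathsf E\psi^2(S)=\kappa\rho^2,\qquad \rho,c>0, \tag{2.3}$$
which has the same shape as the one in [8] and [9]. By Gaussian integration by parts, the integral equals $-\mathsf E[G\psi(S)]/\rho$. We call a solution of (2.3) *regular* if
$$\psi\text{ is absolutely continuous and }\ \mathsf E\psi'(S)^2\le\kappa. \tag{2.4}$$

## 3. ASYMPTOTIC PROPERTIES OF LWS

We say that LWS is *stable* if for every $k_n=o(n)$
$$\sup|\tilde\beta_n-\hat\beta_n|\to_P0. \tag{3.1}$$
The supremum runs over all LWS estimates $\tilde\beta_n$ obtained after replacing any $k_n$ observations by arbitrary points.

We say that LWS is *chaotic* if for some $\varepsilon>0$
$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \sup_T\ \mathbb P\big(|\hat\beta_n-T|\le\varepsilon\big)=0. \tag{3.2}$$
Here $T$ runs over all measurable functions of the first $n-k$ observations. Thus a chaotic estimate cannot be predicted from all but $k_n$ observations, however slowly $k_n\to\infty$.

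Let $\Phi$ be the standard normal distribution function and put
$$\psi_c(x)=x\,\frac{c\,w(2\Phi(|x|)-1)}{1+c\,w(2\Phi(|x|)-1)}. \tag{3.3}$$

**Theorem 1.** Assume **A1**, **A2** and $Z_i\sim N(0,\sigma^2)$.

a) Suppose that for some $c>0$ the function $\psi_c$ is absolutely continuous and
$$\mathsf E[G\psi_c(G)]=\kappa,\qquad \mathsf E\psi_c'(G)^2\le\kappa. \tag{3.4}$$
Then LWS is stable and
$$|\hat\beta_n-\beta_0|^2\to_P\frac{\sigma^2\,\mathsf E\psi_c^2(G)}{\kappa-\mathsf E\psi_c^2(G)}. \tag{3.5}$$

b) In every other case LWS is chaotic.

The negative half does not need normal errors, nor even symmetric ones.

**Theorem 2.** Assume **A1** and **A2**. If (2.3) has no regular solution, then LWS is chaotic. In particular, it is chaotic whenever $w$ has a discontinuity in $(0,1)$.

The last statement covers LTS. It also covers the piecewise constant weights for which asymptotic normality is proved in [13], and the truncations of the most B-robust weights proposed there. The proof gives no numerical value for $\varepsilon$ in (3.2).

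## 4. INFLUENCE OF ONE OBSERVATION

The influence function in [13] suggests that a typical observation shifts the estimate by an amount of order $\sqrt p/n$. For chaotic weights the true shift does not even tend to zero in probability. Let $\hat\beta_n^-$ be the LWS estimate computed from the first $n-1$ observations.

**Theorem 3.** Assume **A1** and **A2**. If LWS is chaotic, there is $\varepsilon_1>0$ such that
$$\liminf_{n\to\infty}\mathbb P\big(|\hat\beta_n-\hat\beta_n^-|\ge\varepsilon_1\big)\ge\varepsilon_1. \tag{4.1}$$

The error $|\hat\beta_n-\beta_0|$ stays bounded by Lemma 2 below, so the shift in (4.1) has the order of the whole error. Note that the deleted observation is not an outlier: it comes from the model.

## 5. OPTIMALITY FOR NORMAL ERRORS

Fix $\overline\alpha$, let $q=\Phi^{-1}((1+\overline\alpha)/2)$, and define
$$\kappa^*(\overline\alpha)=\overline\alpha-\sqrt{\frac2\pi}\ \frac{q^2}{\int_0^qe^{x^2/2}\,\mathrm dx}. \tag{5.1}$$
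For $\lambda\ge0$ the function
$$K_\lambda(x)=x+\sum_{j\ge1}\frac{(\lambda+1)(\lambda+3)\cdots(\lambda+2j-1)}{(2j+1)!}\,x^{2j+1}$$
solves $K''-xK'=\lambda K$. Put
$$\chi_\lambda(x)=\Big(x-q\,\frac{K_\lambda(x)}{K_\lambda(q)}\Big)I\{|x|<q\}. \tag{5.2}$$

**Theorem 4.** Assume **A2** with normal errors, and consider the weight functions satisfying **A1** with the given $\overline\alpha$.

a) One of them gives a stable estimator if and only if $\kappa\le\kappa^*(\overline\alpha)$.

b) If $\kappa\le\kappa^*(\overline\alpha)$, there is $\lambda\ge0$ with $(\mathsf E[G\chi_\lambda(G)])^2=\kappa\,\mathsf E\chi_\lambda'(G)^2$. Put $\psi^*=\kappa\chi_\lambda/\mathsf E[G\chi_\lambda(G)]$ and
$$w^*(2\Phi(x)-1)=\frac{\psi^*(x)}{x-\psi^*(x)},\qquad x>0, \tag{5.3}$$
extended to $[0,1]$ by continuity. Then $w^*$ satisfies **A1** and gives a stable estimator. Every other stable choice has a strictly larger limiting error, unless it is proportional to $w^*$ on $(0,1)$.

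**Table 1.** The threshold, and the number of observations per regressor needed for stability (rounded).

| $\overline\alpha$ | 0.50 | 0.60 | 0.70 | 0.80 | 0.90 |
|---|---|---|---|---|---|
| $\kappa^*$ | 0.00229 | 0.00665 | 0.0177 | 0.0464 | 0.134 |
| $1/\kappa^*$ | 436 | 150 | 56.5 | 21.6 | 7.5 |

The function $w^*$ decreases strictly and continuously to zero on $[0,\overline\alpha]$. As $\kappa\to0$ we have $\lambda\to\infty$, and $w^*/\kappa$ tends to a multiple of the LTS weights. The optimum of [13] is therefore a limit of optimal stable weights, although it is itself chaotic for every $\kappa>0$.

Theorem 4 compares stable estimators only. We do not determine the limiting error of a chaotic one.

## 6. PROOFS

We prove four lemmas, then Theorems 2 and 3, and finally Theorems 1 and 4.

Take $\beta_0=0$. Let $X$ be the design matrix and $z$ the error vector, and write $\hat t=\hat\beta_n$ and $\hat u=z-X\hat t$. For $v\in\mathbb R^m$ put $\|v\|=|v|/\sqrt m$. The empirical law of the tuples $(v_i,v_i',\dots)$ is denoted by $\mathcal L(v,v',\dots)$, and $\mathcal W_2$ is the quadratic Wasserstein distance. Constants $C$ may change from line to line. "With high probability" means with probability tending to one.

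If $Q_U$ is the quantile function of $|U|$, put $J(U)=\int_0^1wQ_U^2$. For a vector $u$, let $J(u)$ be the value of $J$ at $\mathcal L(u)$. Since $\overline\alpha<1$, the functional $J$ is continuous under weak convergence. For $u=z-Xt$, monotonicity of $w$ gives
$$|n^{-1}\mathrm{MF}_n(t)-J(u)|\le C\|u\|^2/n. \tag{6.1}$$
With $N(x)=\#\{i:|u_i|\le x\}$ we also have
$$\mathrm{MF}_n(t)=\int_0^\infty2x\sum_{h>N(x)}w\Big(\frac{h-1}n\Big)\,\mathrm dx, \tag{6.2}$$
and the integrand vanishes as soon as $N(x)\ge\overline\alpha n$.

**Lemma 1.** Let $\rho,c\ge0$, and let $U$ be a square integrable variable on the same space as $S$. Then
$$cJ(U)+\mathsf E(S-U)^2\ge cJ(\eta(S))+\mathsf E\psi^2(S),$$
with equality only if $U=\eta(S)$.

*Proof.* We have $\mathsf E(S-U)^2\ge\int(Q_S-Q_U)^2$. As $|S|$ has no atoms, equality forces $U=\operatorname{sign}(S)\,Q_U(F_\rho(|S|))$. The expression $cwv^2+(Q_S-v)^2$ has the unique minimizer $v=Q_S/(1+cw)$. This function is nondecreasing, so it is the quantile function of $|\eta(S)|$. □

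**Lemma 2.** There are $\delta_0>0$ and events $\Omega_n$ of high probability such that the following holds along every sequence of outcomes in $\Omega_n$.

(i) $\|X\|_{op}\le3\sqrt n$, $\max_i|X_i|^2\le2p$, $\|z\|\le C$, and $\mathcal L(z)$ tends to the law of $Z$ in $\mathcal W_2$.

(ii) $\mathrm{MF}_n(t)\ge\delta_0n(1+|t|^2)$ for all $t$, and $\delta_0\le|\hat t|\le C$.

(iii) $\|X\hat t\|^2-(1-\kappa)|\hat t|^2\to0$.

(iv) If $|t_n|\to\rho$, there are $g_n\in\mathbb R^n$ such that $\mathcal L(z,g_n)$ tends to the law of $(Z,G)$ in $\mathcal W_2$ and $\limsup\|Xt_n-\rho g_n\|^2\le\kappa\rho^2$.

*Proof.* Part (i) is standard.

For (ii), fix $\kappa<\alpha_0<\alpha_1<\overline\alpha$. For a unit vector $(a,b)\in\mathbb R^{1+p}$, the variables $aZ_i-X_i^Tb$ have a density bounded by $C$. The probability that at least $\alpha_0n$ of them lie in $[-x,x]$ is at most $2^n(2Cx)^{\alpha_0n}$. Take a $\theta x$-net of the unit sphere with at most $(3/(\theta x))^{p+1}$ points. By (i), passing to a nearest point of the net changes at most $C\theta^2n$ of the variables by more than $x/2$. Choose $\theta$ with $C\theta^2<\alpha_1-\alpha_0$. Since $\alpha_0>\kappa$, a union bound works for small $x$. It shows that, for all $t$, fewer than $\alpha_1n$ absolute residuals are below $\frac x2(1+|t|^2)^{1/2}$. This gives the bound on $\mathrm{MF}_n$, and comparison with $t=0$ gives $|\hat t|\le C$.

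Next let $v_i=w_iz_i$, with the weights assigned at $t=0$. Then
$$\mathrm{MF}_n(t)\le\mathrm{MF}_n(0)-2v^TXt+9w(0)n|t|^2.$$
As $v$ is independent of $X$, the quantity $|X^Tv|/n$ has a positive limit. So the minimum of $\mathrm{MF}_n/n$ lies below its value at $0$ by a fixed amount. The function $(\mathrm{MF}_n/n)^{1/2}$ is $C$-Lipschitz, hence $|\hat t|\ge\delta_0$.

For (iii), write $X=P(X^TX)^{1/2}$, where $P$ has orthonormal columns and is independent of $X^TX$. The fit $X\hat t$ depends only on $z$ and the column space of $X$. Thus $X\hat t=P\xi$ with $\xi$ independent of $X^TX$, and
$$|X\hat t|^2/|\hat t|^2=|\xi|^2/\xi^T(X^TX)^{-1}\xi\sim\chi^2_{n-p+1}.$$

For (iv), condition on $z$ and apply Lemma A1 with $x=n^{1/4}$. Take for $\mathcal K$ the set of $g$ such that $\mathcal L(z,g)$ is within $\varepsilon_n$ of the law of $(Z,G)$, where $\varepsilon_n\to0$ slowly. □

**Lemma 3.** Suppose that, along a sequence of outcomes in $\Omega_n$, we have $|\hat t|\to\rho$ and $\mathcal L(z,\hat u)$ tends weakly to the law of $(Z,U)$, where $U=\eta_{\rho,c}(S)$ and $c\ge0$. Then $(\rho,c)$ solves (2.3). Moreover, $\mathcal L(z,\hat u,\hat w)$ tends in $\mathcal W_2$ to the law of $(Z,U,W)$, where $W=w(F_\rho(|S|))$.

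*Proof.* The variable $|U|$ is a strictly increasing function of $|S|$, so it has no atoms. Also, $w$ is continuous almost everywhere. This gives weak convergence of the triples.

By (2.1), $\sum\hat w_i\hat u_i(z_i-\hat u_i)=0$. The numbers $\hat w_i\hat u_i$ and $\hat w_i\hat u_i^2$ are bounded, so $\mathsf E[WU(Z-U)]=0$. Since $cWU=\psi(S)$ and $Z-U=\rho G+\psi(S)$, we obtain
$$\mathsf E\psi^2(S)=-\rho\,\mathsf E[G\psi(S)],\qquad \mathsf E(Z-U)^2=\rho^2-\mathsf E\psi^2(S). \tag{6.3}$$
Lemma 2 (iii) and Fatou's lemma now give $\mathsf E\psi^2(S)\ge\kappa\rho^2$. On the other hand, $\eta$ is increasing, so $\mathsf E\psi^2(S)$ is the squared $\mathcal W_2$ distance between the laws of $S$ and $U$. By Lemma 2 (iv) it is at most $\kappa\rho^2$. As $\rho>0$, this and (6.3) prove (2.3). They also give $\|z-\hat u\|^2\to\mathsf E(Z-U)^2$, so the convergence holds in $\mathcal W_2$. □

Fix a solution $(\rho,c)$ of (2.3) and put $U=\eta(S)$. All difference quotients of $\eta$ are at least $1/(1+cw(0))$. Hence its generalized inverse $\eta^{-1}$ is Lipschitz, even when $w$ jumps. The function $\varphi(u)=\eta^{-1}(u)-u$ is bounded and Lipschitz, with some constant $L$, and $\varphi(U)=\psi(S)=cWU$. Put
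$$\Gamma(t)=n^{-1}X^T\varphi(z-Xt),$$
where $\varphi$ acts on coordinates. Call $t$ *$\varepsilon$-typical* if $\big||t|-\rho\big|\le\varepsilon$, $|\Gamma(t)|\le\varepsilon$, and $\mathcal L(z,z-Xt)$ is within $\varepsilon$ of the law of $(Z,U)$ in $\mathcal W_2$. By (2.1), on $\Omega_n$,
$$|\Gamma(\hat t)|\le3\|\varphi(\hat u)-c\hat w\hat u\|. \tag{6.4}$$
So in the situation of Lemma 3, $\hat t$ is eventually $\varepsilon$-typical for every $\varepsilon$.

The next lemma is a first moment bound of Kac–Rice type, compare [10] and [14]. We work with volumes because $\varphi$ need not be smooth.

**Lemma 4.** There is $\Delta\ge0$, positive if the solution is not regular, such that for all $\gamma,\varepsilon>0$ some $\varepsilon'>0$ has the following property. Let $\mathcal B_t$, $t\in\mathbb R^p$, be jointly measurable events. Suppose that for each fixed $t$,
$$\mathbb P(\mathcal B_t\mid z,Xt,\Gamma(t))\le\pi_n\quad\text{whenever $t$ is $\varepsilon$-typical}.$$
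Then the probability that there is an $\varepsilon'$-typical $t$ for which $\mathcal B_{t'}$ holds at all $t'$ with $|t'-t|\le\varepsilon$ is at most $2\pi_ne^{-n(\Delta-3\gamma)}+o(1)$.

*Proof. Step 1: definition of $\Delta$.* Given $Z$, the variable $U$ has the Lipschitz distribution function $\Phi((\eta^{-1}(u)-Z)/\rho)$. Hence $D=\varphi'(U)$ is defined almost surely, and $1+D=1/\eta'(S)>0$. The entropy of the law of $(Z,U)$ relative to that of $(Z,S)$ is
$$\mathsf E\log(1+D)+\frac{\mathsf E(Z-U)^2-\rho^2}{2\rho^2}=\mathsf E\log(1+D)-\frac\kappa2, \tag{6.5}$$
where we used (2.3). In particular, $\mathsf E\log(1+D)$ is finite. For $0<\theta\le1$ define
$$m(\theta)=\mathsf E\frac{\theta D}{1+\theta D},\qquad \ell(\theta)=\mathsf E\log(1+\theta D)+\kappa\log\frac\kappa\theta-\kappa .$$
Then $\theta\ell'(\theta)=m(\theta)-\kappa$. The function $m$ is continuous and strictly concave, and
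$$m(0+)=0,\qquad m(1)=\mathsf E\psi'(S),\qquad m'(1-)=\mathsf E\psi'(S)-\mathsf E\psi'(S)^2.$$
Here $\psi'$ is the almost everywhere derivative. As $\eta$ is increasing and $f_\rho>0$, we have $m(1)\ge\int f_\rho\,\mathrm d\psi=\kappa$, with equality exactly when $\psi$ is absolutely continuous.

Let $\theta_0\le1$ be the smallest root of $m(\theta)=\kappa$, and put $\Delta=\ell(1)-\ell(\theta_0)$. Concavity gives $m'>0$ on $(0,\theta_0)$ and $m>\kappa$ on $(\theta_0,1)$, so $\Delta\ge0$. If (2.4) fails, then either $m(1)>\kappa$, or $m(1)=\kappa$ and $m'(1-)<0$. In both cases $\theta_0<1$ and $\Delta>0$.

*Step 2: expected volume.* We may decrease $\varepsilon$. For $\delta\le\varepsilon$, let $V$ be the volume of the set of $\varepsilon$-typical $t$ for which $|\Gamma(t)|\le\delta$ and $\mathcal B_t$ holds. Let $\omega_p$ be the volume of the unit ball in $\mathbb R^p$.

Fix $t$ with $\big||t|-\rho\big|\le\varepsilon$. Apply Sanov's theorem to $\mathcal L(z,Xt/|t|)$, and use (6.5) and the lower semicontinuity of relative entropy. For small $\varepsilon$, the condition on $\mathcal L(z,z-Xt)$ then has probability at most
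$$\exp\{-n(\mathsf E\log(1+D)-\kappa/2-\gamma/2)\}.$$
Given $z$ and $Xt$, the component of $\Gamma(t)$ orthogonal to $t$ is centred normal with variance $\|\varphi(z-Xt)\|^2/n\ge(\kappa\rho^2-C\varepsilon)/n$ in each direction. So $|\Gamma(t)|\le\delta$ has conditional probability at most
$$\omega_{p-1}\delta^{p-1}\big(2\pi(\kappa\rho^2-C\varepsilon)/n\big)^{-(p-1)/2}.$$
Integrate over $|t|\le\rho+\varepsilon$ and use $\omega_p^{2/p}\sim2\pi e/p$. For small $\varepsilon$, any fixed $\delta\le\varepsilon$ and large $n$, this yields
$$\mathsf EV\le\pi_n\,\omega_p\delta^p\,e^{-n(\ell(1)-\gamma)}. \tag{6.6}$$

*Step 3: a determinant.* For $d\in[-L,L]^n$ and $\mu>0$ put
$$H_d=n^{-1}X^T\operatorname{diag}(d)X,\qquad \Lambda(d)=\frac1{2n}\log\det(H_d^2+\mu^2I).$$
Let $\nu$ be the spectral law from Lemma A3. On $(0,\theta_0)$ the function $y(\theta)=\ell'(\theta)$ has the positive derivative $(\theta m'+\kappa-m)/\theta^2$, and it increases from $-\infty$ to $0$. So $\nu$ is carried by $[0,\infty)$, and
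$$\kappa\int\log(x-y(\theta))\,\nu(\mathrm dx)=\ell(\theta)-\theta y(\theta).$$
Indeed, both sides have derivative $-\theta$ with respect to $y$, and their difference vanishes as $\theta\to0$. Let $\theta\uparrow\theta_0$ and use $x^2+\mu^2\le(x+\mu)^2$ for $x\ge0$. We can thus fix $\mu$ such that
$$\frac\kappa2\int\log(x^2+\mu^2)\,\nu(\mathrm dx)<\ell(\theta_0)+\frac\gamma2.$$

On $\{\|X\|_{op}\le3\sqrt n\}$, the Hoffman–Wielandt inequality shows that $\Lambda$ is $C$-Lipschitz in $d$ for $\|\cdot\|$, and $C/n$-Lipschitz in $X$ for the Frobenius norm. By Gaussian concentration, applied to a Lipschitz extension, a fixed deviation has probability at most $e^{-n^2/C}$. Take a deterministic $d^*$ whose empirical law tends to the law of $D$, and a union bound over its $n!$ permutations. We conclude that, with high probability,
$$\Lambda(d)\le\ell(\theta_0)+\gamma \tag{6.7}$$
simultaneously for all $d$ with $\mathcal L(d)$ in a fixed $\mathcal W_2$ neighbourhood of the law of $D$.

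*Step 4: volume near a typical point.* Work on $\Omega_n$ and on the event (6.7). Let $t$ be $\varepsilon'$-typical and $u=z-Xt$. Take a continuous $\tilde D:\mathbb R\to[-L,L]$ with $\mathsf E(\tilde D(U)-D)^2$ small, and put $d=\tilde D(u)$. Let $v$ be uniformly distributed on the ellipsoid
$$v^T(H_d^2+\mu^2I)v\le e^{-2\gamma}\delta^2 .$$
By (6.7) its volume is at least $\omega_p\delta^pe^{-n(\ell(\theta_0)+2\gamma)}$. We have $|H_dv|\le e^{-\gamma}\delta$, $|v|\le\delta/\mu$ and $\mathsf E_v(X_i^Tv)^4\le12(\delta/\mu)^4$. Furthermore,
$$\Gamma(t+v)=\Gamma(t)-H_dv+n^{-1}X^TR,\qquad R_i=\varphi(u_i-X_i^Tv)-\varphi(u_i)+d_iX_i^Tv.$$
Define the bounded continuous function
$$b_\tau(u)=\tau^{-1}\sup_{|x|\le\tau}|\varphi(u+x)-\varphi(u)-\tilde D(u)x|.$$
Take $\tau=M\delta/\mu$ and split according to whether $|X_i^Tv|\le\tau$. This gives
$$\mathsf E_v\|R\|^2\le(\delta/\mu)^2\big(M^2\|b_\tau(u)\|^2+48L^2/M^2\big).$$
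As $\tau\to0$, we have $\mathsf Eb_\tau^2(U)\to\mathsf E(\tilde D(U)-D)^2$.

Choose $M$ large, then $\tilde D$, then $\delta$ small, and finally $\varepsilon'$ small. We can arrange that $|\Gamma(t)|+3\|R\|\le(1-e^{-\gamma})\delta$ on at least half of the ellipsoid, and that $\varepsilon'+3\delta/\mu\le\varepsilon$. On that half, $t+v$ is $\varepsilon$-typical, lies within $\varepsilon$ of $t$, and satisfies $|\Gamma(t+v)|\le\delta$. The event in the lemma therefore forces
$$V\ge\tfrac12\omega_p\delta^pe^{-n(\ell(\theta_0)+2\gamma)}.$$
Markov's inequality and (6.6) finish the proof. □

**Proof of Theorem 2.** A discontinuity of $w$ in $(0,1)$ makes $\psi$ discontinuous for all $\rho,c>0$, so it suffices to prove the first assertion. We show that a predictable estimate must approach a solution of (2.3), which Lemma 4 forbids.

*Step 1: excluded limits.* Call $(|\hat t|,\mathcal L(z,\hat u,\hat w))$ the *profile* of the fit. The profile of a solution $(\rho,c)$ consists of $\rho$ and the law of $(Z,U,W)$. With $\mathcal W_2$ in the second coordinate, profiles form a separable metric space.

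No solution is regular. Apply Lemma 4 with $\mathcal B_t$ the sure event and $3\gamma<\Delta$, and use (6.4). It follows that the profile of each solution has an open neighbourhood which the profile of the fit avoids with high probability. Countably many of these neighbourhoods, $\mathcal O_1,\mathcal O_2,\dots$, cover the profiles of all solutions.

*Step 2: reflecting a block of observations.* Fix $\varepsilon<1/2$, an integer $k$ and a function $T$ of the first $n-k$ observations. Let $B$ be the set of the last $k$ indices. Put $e=T/|T|$, or take any unit vector if $T=0$. Write the rows of $X$ in $B$ as
$$X_B=ge^T+A,\qquad Ae=0.$$
Given the first $n-k$ observations, $z_B$, $g$ and $A$ are independent. The vector $g$ is standard normal, and the rows of $A$ are independent and standard normal on $e^\perp$. Holding everything except $A$ fixed, put
$$\Psi(A)=\min\{\mathrm{MF}_n(t):|t-T|\le\varepsilon\}.$$

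Only outcomes in $\Omega_n$ with $|\hat t-T|\le\varepsilon$ will matter. We may therefore suppose that $|T|\le C$ and that the first $n-k$ observations obey the norm bounds of Lemma 2 (i). For large $n$ these observations alone give $N(C)\ge\overline\alpha n$ throughout the ball. By (6.2), $\mathrm{MF}_n$ is then a $C\sqrt k$-Lipschitz function of the residuals in $B$. Since $At=A(t-T)$, the function $\Psi$ is $C\varepsilon\sqrt k$-Lipschitz.

In the unit sphere of every coordinate subspace of $\mathbb R^B$ choose an $\varepsilon^2$-net. Let $\mathcal N$ be the set of reflections whose normal vector lies in one of these nets. We can take $\#\mathcal N\le(6/\varepsilon^2)^k$. For $O\in\mathcal N$ the matrix $OA$ has the same law as $A$. By Gaussian concentration and a union bound, except with probability $e^{-k}$,
$$\max_{O\in\mathcal N}|\Psi(OA)-\Psi(A)|\le Ck\varepsilon\sqrt{\log(1/\varepsilon)}. \tag{6.8}$$

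Suppose that (6.8) holds and $|\hat t-T|\le\varepsilon$, so that $\Psi(A)=\mathrm{MF}_n(\hat t)$. Suppose also that $\|z_B\|+\|g\|\le C$. Put
$$s=z_B-(e^T\hat t)g,\qquad B'=\{i\in B:|\hat u_i|\le1/\varepsilon\}.$$
When $A$ is replaced by $OA$, the residuals of $\hat t$ in $B$ become $s-O(s-\hat u_B)$.

Let $u'\in\mathbb R^B$ agree with $\hat u_B$ outside $B'$ and satisfy $|s-u'|=|s-\hat u_B|$. A reflection with normal vector supported in $B'$ maps $s-\hat u_B$ to $s-u'$. Some $O\in\mathcal N$ does so up to an error $4\varepsilon^2\sqrt k(C+1/\varepsilon)\le C\varepsilon\sqrt k$. Bound $\Psi(OA)$ from above by the value at $\hat t$, keeping the weights outside $B'$ unchanged. Then (6.8) gives
$$\sum_{i\in B'}\hat w_i\hat u_i^2\le\sum_{i\in B'}\tilde w_i(u_i')^2+Ck\varepsilon\sqrt{\log(1/\varepsilon)} \tag{6.9}$$
for every rearrangement $\tilde w$ of the weights in $B'$. If one of these weights is zero, (6.9) also holds when $|s-u'|\le|s-\hat u_B|$, because the corresponding coordinate of $u'$ can be changed at no cost.

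*Step 3: passage to the limit.* Suppose LWS is not chaotic. Then for each $\varepsilon=1/j$ the limit in (3.2), which is a decreasing limit in $k$, is positive. Hence we can choose $k\ge j$, a large $n$, a function $T$, and an outcome in $\Omega_n$ with $|\hat t-T|\le\varepsilon$ for which (6.8) and the following hold:

- the profile of the fit avoids $\mathcal O_1,\dots,\mathcal O_j$;
- $\mathcal L(z_B,g)$ is within $\varepsilon$ of the law of $(Z,G)$ in $\mathcal W_2$;
- $\mathcal L(z_B,\hat u_B,\hat w_B)$ is within $\varepsilon$ of $\mathcal L(z,\hat u,\hat w)$ in the bounded Lipschitz metric, and at least $(1-\overline\alpha)k/2$ weights in $B$ are zero.

Indeed, each of these conditions fails with a probability that vanishes, uniformly in $T$, as $n\to\infty$ and then $k\to\infty$. For the last one, the triples $(z_i,\hat u_i,\hat w_i)$ are exchangeable. So those in $B$ form a sample without replacement from a population whose second moments are bounded on $\Omega_n$.

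Let $j\to\infty$. By tightness, $\#B'/k\to1$. Along a subsequence, $|\hat t|\to\rho>0$, and the empirical law of $(z_i,g_i,\hat u_i)_{i\in B'}$ tends weakly to the law of some $(Z,G,U)$. Also, the average of $(s_i-\hat u_i)^2$ over $B'$ tends to some $a\in[0,\infty]$. With $S=Z-\rho G$, Fatou's lemma gives $\mathsf E(S-U)^2\le a$. The full-sample law $\mathcal L(z,\hat u)$ tends weakly to that of $(Z,U)$. The left side of (6.9), divided by $k$, tends to $\lim\mathrm{MF}_n(\hat t)/n=J(U)\ge\delta_0$.

Take any $c$ with $\mathsf E\psi_{\rho,c}^2(S)<a$. Arrange $\tilde w$ in the order opposite to $|s|$, and put $u_i'=s_i/(1+c\tilde w_i)$ on $B'$. The empirical law of $(s_i,\tilde w_i)$ tends in $\mathcal W_2$ to that of $(S,w(F_\rho(|S|)))$. So $u'$ is eventually admissible in (6.9), and
$$J(U)\le J(\eta_{\rho,c}(S)). \tag{6.10}$$
The right side tends to $0$ as $c\to\infty$, while $\mathsf E\psi^2_{\rho,c}(S)$ increases strictly and continuously from $0$. Hence $\mathsf E\psi^2_{\rho,c}(S)=a$ for some finite $c\ge0$. If $a>0$, then (6.10) holds for this $c$ by continuity, and Lemma 1 gives $U=\eta_{\rho,c}(S)$. If $a=0$, the same is true with $c=0$.

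By Lemma 3, $(\rho,c)$ solves (2.3), and the profiles of our fits converge to its profile. They therefore eventually lie in one fixed $\mathcal O_i$, a contradiction. □

**Proof of Theorem 3.** Choose $k$ such that the upper limit in (3.2) is below $1/2$. Replace the last $k$ observations, one at a time, by independent copies. Given the copies, the final estimate is an admissible $T$. So for large $n$ it is farther than $\varepsilon$ from $\hat\beta_n$ with probability at least $1/2$. Each replacement consists of a deletion and an insertion, so this distance is at most a sum of $2k$ terms, each distributed as $|\hat\beta_n-\hat\beta_n^-|$. Thus $\mathbb P(|\hat\beta_n-\hat\beta_n^-|>\varepsilon/(2k))\ge1/(4k)$. □

**Proof of Theorem 1.** For normal errors, $\psi_{\rho,c}(x)=\tau\psi_c(x/\tau)$ with $\tau^2=\sigma^2+\rho^2$. The system (2.3) becomes
$$\mathsf E[G\psi_c(G)]=\kappa,\qquad(\sigma^2+\rho^2)\,\mathsf E\psi_c^2(G)=\kappa\rho^2 .$$
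The first equation has at most one root $c$. If it has one, then $\mathsf E\psi_c^2(G)<\kappa$, and $\rho^2$ is the right side of (3.5). This solution is regular exactly under the hypothesis of a). So b) follows from Theorem 2.

Now let $(\rho,c)$ be the regular solution. Steps 1 and 2 below follow the scheme of [21]. The idea in Step 3, of applying a Gaussian comparison after conditioning on a stationary point, appears in [5].

*Step 1: lower bound.* Let $\rho'\ge0$, $S'\sim N(0,\sigma^2+\rho'^2)$ and $\mathsf E(S'-U')^2\le\kappa\rho'^2$. For the pair $(\rho',c)$, the right side in Lemma 1 equals $\mathsf E[S'\psi_{\rho',c}(S')]=\kappa(\sigma^2+\rho'^2)$. Hence
$$J(U')\ge\kappa\sigma^2/c,\quad\text{with equality exactly when }\rho'=\rho\text{ and }U'=\eta(S'). \tag{6.11}$$
Indeed, equality requires both $U'=\eta_{\rho',c}(S')$ and $\mathsf E\psi^2_{\rho',c}(S')=\kappa\rho'^2$.

*Step 2: upper bound.* For $|a|\le1$ let $S_a=Z-\rho(aG+\sqrt{1-a^2}\,G')$, where $G'$ is an independent standard normal variable. The Hermite expansion in $G$, given $Z$, shows that $\mathsf E[\psi(S)\psi(S_a)]=\sum_jc_ja^j$, where
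$$c_j\ge0,\qquad\sum c_j=\kappa\rho^2,\qquad\sum jc_j=\rho^2\,\mathsf E\psi'(S)^2\le\kappa\rho^2.$$
For $-1\le a<1$ we have $a^j\ge1-j(1-a)$, strictly if $j\ge2$. Since $\psi$ is not affine,
$$\mathsf E[\psi(S)\psi(S_a)]>a\kappa\rho^2\qquad\text{for }-1\le a<1. \tag{6.12}$$

Suppose first that $\psi$ is smooth with bounded derivatives. By (6.12), the numbers $a_j$ in Lemma A2 increase to $1$. The iterates there satisfy $z-Xt^{j+1}=s^{j+1}-\psi(s^j)$. Letting $n\to\infty$ and then $j\to\infty$, we obtain residual vectors whose empirical law approaches that of $S-\psi(S)$.

In general, replace $\psi_c(x)$ by $(1-\theta)\psi_c(x)+\theta\kappa x$ with small $\theta>0$. This keeps the equality in (3.4)and makes the inequality strict. Approximate the result in the Gaussian Sobolev norm by a smooth function with bounded derivatives, and restore the equality by adding a small multiple of $x$. Adjust $\rho$ by (3.5). The preceding argument applies to the new function, since it did not use the form (2.2).

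Letting the approximation error vanish, we get $\mathrm{MF}_n(\hat t)/n\le\kappa\sigma^2/c+o_P(1)$. Shrink $\Omega_n$ so that this bound holds along its outcomes. By Lemma 2 (iv) and (6.11), every limit point of $(|\hat t|,\mathcal L(z,\hat u))$ satisfies the hypothesis of Lemma 3 with our $(\rho,c)$. This proves (3.5). It also shows that $\mathrm{MF}_n(\hat t)/n\to_P\kappa\sigma^2/c$, and that for every $\varepsilon'$ the point $\hat t$ is $\varepsilon'$-typical with high probability.

*Step 3: all near minimizers are close.* Fix $d>0$. Let $\mathcal B_t$ be the event that some $t'$ satisfies
$$|t'|\le C,\qquad|t'-t|\ge d,\qquad J(z-Xt')\le\kappa\sigma^2/c+\varepsilon.$$
We claim that, for small $\varepsilon$ and large $n$, the hypothesis of Lemma 4 holds with $\pi_n=4e^{-\varepsilon^2n/8}$.

Fix $t$, condition on $z$, $Xt$ and $\Gamma(t)$, and suppose that $t$ is $\varepsilon$-typical. Put $u=z-Xt$, and let $\Pi$ be the projection onto the orthogonal complement of $\varphi(u)$. On $t^\perp$, the matrix $\Pi X$ can be written as $\Pi\tilde X$, with $\tilde X$ standard normal and independent of the conditioning. For bounded $v\perp t$ we have $\|(I-\Pi)Xv\|\le C\varepsilon$, because $|\Gamma(t)|\le\varepsilon$.

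Apply Lemma A1 to $\tilde X$ with $x=\varepsilon\sqrt n$. Take for $\mathcal K$ the set of $g$ such that $\mathcal L(z,u,g)$ is within $3\varepsilon$ of the law of $(Z,U,G')$ in $\mathcal W_2$. For large $n$ its Gaussian measure is at least $1/2$, and its elements satisfy $\|g-\Pi g\|\le C\varepsilon$. Except with probability $\pi_n$, every bounded $t'=at+v$ with $v\perp t$ then has a representation
$$\big\|Xt'-a(z-u)-|v|g-\xi\big\|\le C\varepsilon, \tag{6.13}$$
where $g\in\mathcal K$, $\xi\perp\varphi(u)$ and $\|\xi\|\le(\sqrt{p/n}+\varepsilon)|v|$.

It remains to show that (6.13) excludes $\mathcal B_t$ for small $\varepsilon$ and large $n$. If not, take counterexamples with $\varepsilon\to0$ and $n\to\infty$. Pass to limits of $a$, of $b=|v|$ and of the joint empirical laws. We obtain variables $U'$ and $\Xi$ such that
$$U'=S'-(a\psi(S)+\Xi),\qquad S'=Z-a\rho G-bG',$$
$$\mathsf E[\Xi\psi(S)]=0,\qquad\mathsf E\Xi^2\le\kappa b^2,\qquad J(U')\le\kappa\sigma^2/c .$$
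Thus $\mathsf E(S'-U')^2\le\kappa(a^2\rho^2+b^2)$. By (6.11), $a^2\rho^2+b^2=\rho^2$ and $a\psi(S)+\Xi=\psi(S')$. Multiplying by $\psi(S)$ and taking expectations gives $\mathsf E[\psi(S)\psi(S')]=a\kappa\rho^2$. By (6.12), $a=1$ and $b=0$, which contradicts $|t'-t|\ge d$. The claim is proved.

We may take $\varepsilon\le d$. Apply Lemma 4 with $\gamma=\varepsilon^2/32$, and use (6.1) and Lemma 2 (ii). With high probability, every $t'$ satisfying $\mathrm{MF}_n(t')\le\mathrm{MF}_n(\hat t)+\varepsilon n/2$ lies within $2d$ of $\hat t$.

*Step 4: stability.* Replacing $k_n$ observations changes each $N(x)$ by at most $k_n$. By (6.2) and Lemma 2, it changes $\mathrm{MF}_n(t)$ by at most $Ck_n(1+|t|^2)=o(1)\,\mathrm{MF}_n(t)$, uniformly in $t$. So every modified estimate satisfies $\mathrm{MF}_n(\tilde\beta_n)\le(1+o(1))\mathrm{MF}_n(\hat t)$, and Step 3 gives (3.1). □

**Proof of Theorem 4.** A stable estimator satisfies (3.1) with $k_n$ observations replaced by fixed points, so it is not chaotic. By Theorem 1, stability is therefore equivalent to the hypothesis of its part a). The limit (3.5) is increasing in $\mathsf E\psi_c^2(G)$.

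Below, all functions are evaluated at $G$. For absolutely continuous functions that vanish outside $(-q,q)$ and have square integrable derivatives, define the inner product $\langle f,g\rangle_\lambda=\lambda\mathsf Efg+\mathsf Ef'g'$. On $(-q,q)$ we have $\lambda\chi_\lambda-\chi_\lambda''+x\chi_\lambda'=(\lambda+1)x$. Integration by parts gives
$$\langle\chi_\lambda,f\rangle_\lambda=(\lambda+1)\,\mathsf E[Gf]. \tag{6.14}$$
Since $K_0'=e^{x^2/2}$, we find $\mathsf E\chi_0'^2=\mathsf E[G\chi_0]=\mathsf E\chi_0'=\kappa^*$. If $\psi_c$ satisfies (3.4), then
$$\kappa=\langle\chi_0,\psi_c\rangle_0\le\sqrt{\kappa^*\kappa}.$$
So $\kappa\le\kappa^*$ is necessary.

The ratio $(\mathsf E[G\chi_\lambda])^2/\mathsf E\chi_\lambda'^2$ is continuous in $\lambda$ and equals $\kappa^*$ at $0$. As $\lambda\to\infty$, the quotient of any two consecutive coefficients of $K_\lambda$ tends to infinity. Hence $\chi_\lambda(x)\to xI\{|x|<q\}$ boundedly. The limit is discontinuous, so $\mathsf E\chi_\lambda'^2\to\infty$ and the ratio tends to $0$. The required $\lambda$ thus exists, and $\mathsf E[G\psi^*]=\mathsf E(\psi^{*\prime})^2=\kappa$.

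The coefficients of $K_\lambda$ are positive, so $\chi_\lambda(x)/x$ decreases strictly on $(0,q)$ from a value below $1$ to $0$. By (6.14),
$$\mathsf E\chi_\lambda'^2-\mathsf E[G\chi_\lambda]=\lambda\,\mathsf E[\chi_\lambda(G-\chi_\lambda)]\ge0.$$
Therefore the factor $\kappa/\mathsf E[G\chi_\lambda]=\mathsf E[G\chi_\lambda]/\mathsf E\chi_\lambda'^2$ is at most $1$. It follows that $w^*$ satisfies **A1**. Its function (3.3) with $c=1$ is $\psi^*$, so it gives a stable estimator.

Finally, let $\psi_c$ come from any stable choice of weights. By (6.14), $\psi_c-\psi^*$ is orthogonal to $\psi^*$. Since $\mathsf E\psi_c'^2\le\kappa=\mathsf E(\psi^{*\prime})^2$,
$$\lambda\big(\mathsf E\psi_c^2-\mathsf E(\psi^*)^2\big)\ge\langle\psi_c-\psi^*,\psi_c-\psi^*\rangle_\lambda .$$
So either $\mathsf E\psi_c^2>\mathsf E(\psi^*)^2$, or $\psi_c=\psi^*$ and $cw=w^*$ on $(0,1)$. □

## APPENDIX

Here $X$ is an $n\times p$ matrix of independent standard normal entries. In Lemmas A2 and A3, $p/n\to\kappa\in(0,1)$.

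**Lemma A1.** Let $\mathcal K\subset\mathbb R^n$ have standard Gaussian measure at least $1/2$, and let $x>0$. With probability at least $1-4e^{-x^2/8}$, we have $\operatorname{dist}(Xe,\mathcal K)\le\sqrt p+x$ for all unit vectors $e$.

*Proof.* Gordon's inequality [11], in the form given in [19], shows that for a compact set $\mathcal C$
$$\mathbb P(Xe\in\mathcal C\text{ for some unit }e)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal C)\le|g'|).$$
Here $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ are independent and standard normal. Let $\mathcal C$ increase to $\{v:\operatorname{dist}(v,\mathcal K)>\sqrt p+x\}$. The event on the right implies $\operatorname{dist}(g,\mathcal K)>x/2$ or $|g'|>\sqrt p+x/2$. Each of these has probability at most $e^{-x^2/8}$. □

A version of this bound for empirical laws appears in [15].

**Lemma A2.** Let $z$ have i.i.d. $N(0,\sigma^2)$ coordinates, independent of $X$. Let $\psi$ be smooth with bounded first and second derivatives, and suppose that $\mathsf E\psi'(S)=\kappa$ and $\mathsf E\psi^2(S)=\kappa\rho^2$ for some $\rho>0$. Start from $t^0=\rho p^{-1/2}(1,\dots,1)^T$ and $s^0=z-Xt^0$, and define
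$$t^{j+1}=t^j+\frac1{\kappa n}X^T\psi(s^j),\qquad s^{j+1}=z-Xt^{j+1}+\psi(s^j).$$
For each fixed $j$, $\mathcal L(s^j,s^{j+1})$ tends in $\mathcal W_2$, in probability, to the law of $(S,S_{a_j})$. Here $S_a$ is as in (6.12), $a_0=0$, and $a_{j+1}=\mathsf E[\psi(S)\psi(S_{a_j})]/(\kappa\rho^2)$.

This is the state evolution of Bayati and Montanari [2] for the iteration used in [8]. Starting such an iteration at a fixed point of the state evolution goes back to Bolthausen [4].

**Lemma A3.** Let $d\in[-L,L]^n$ be deterministic, with $\mathcal L(d)$ tending to the law of a variable $D\ge-1$. The spectral distribution of $n^{-1}X^T\operatorname{diag}(d)X$ converges weakly, in probability, to a nonrandom law $\nu$. For $0<\theta<1$ put
$$y(\theta)=\mathsf E\frac D{1+\theta D}-\frac\kappa\theta .$$
If $y'(\theta)>0$, then $y(\theta)$ lies outside the support of $\nu$ and $\kappa\int(x-y(\theta))^{-1}\nu(\mathrm dx)=\theta$.

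For the convergence see [17], and for the description of the support see [18].
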